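\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,cite,geometry,url}
\newcommand{\br}{\mathbb{R}}
\newcommand{\bz}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\bldr}{\boldsymbol{r}}
\newcommand{\blde}{\boldsymbol{e}}
\newcommand{\bldt}{\boldsymbol{T}}
\newcommand{\bldn}{\boldsymbol{N}}
\newcommand{\ve}{\varepsilon}
\newcommand{\ov}[1]{\overline{#1}}
\newcommand{\spr}[2]{\left\langle #1; #2 \right\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\title{Tracking Accuracy versus Coverage in Monitoring Randomly Re-shaping Environmental Boundaries by Networks of Constant-Speed Robots}
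\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network of $N$ Dubins-like robots follows a closed isoline of an unsteady field. The errors in the field value and in the speed must not exceed a small $\ve$. We assume that the isoline is smooth and trackable, and that its motion shifts the robots along it in a random, non-degenerate way, independently over successive time intervals. We prove that the least expected distance from the worst-served boundary point to the network, over all causal controls, is $N^{-\Theta(\ve)}$. For a steady isoline it is of order $1/N$, with $\ve=0$. Thus a given quality of coverage takes $\exp\Theta(1/\ve)$ robots, and asymptotically exact tracking collapses the network into at most two points. The lower bound holds for centralized controllers that know the whole past of the field. Up to the constant in the exponent, it is attained by a randomized sliding mode law without communication, for robots that start on the boundary.
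\end{abstract}

\section{Introduction}
This paper is concerned with the number of mobile sensors needed to keep a re-shaping environmental boundary under observation. The boundary may be the edge of an oil spill, a forest fire \cite{CKBM06}, or a circle around an escorted target \cite{FLM08}. It is commonly modelled as an isoline of a scalar field. Two things are expected from the sensors: each of them should stay on the boundary, and together they should be spread over it.

The first task is well understood. For a constant-speed robot with a limited turning rate, gradient-free tracking of steady isolines was justified in, e.g., \cite{MTS12,DY20}. Matveev, Hoy, Ovchinnikov, Anisimov, and Savkin \cite{MHOAS,MHOASa} treated unsteady fields. They found conditions that are necessary for the robot to stay on a moving isoline, and showed that a sliding mode law drives the tracking error to zero under a strengthened form of these conditions. They also name uniform distribution over the boundary as the ideal use of a sensor network.

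The second task has been solved for steady boundaries \cite{OSM15,SOM16}. Moving boundaries have mostly been treated for robots that can adjust their speeds \cite{SBM08,FLM08,Rob}. For constant-speed aircraft, the spacing may be regulated by departing from the nominal orbit \cite{KB07}. These works design particular controllers. To our knowledge, it has not been determined how the best achievable coverage of an unsteady boundary depends on the size of the network and on the permitted departures from the nominal path and speed.

This paper answers that question for the robots of \cite{MHOAS} and smooth closed boundaries that satisfy the trackability conditions of \cite{MHOAS} and move at random. The displacements along the boundary caused by its motion are assumed to be independent over successive time intervals and non-degenerate. If the errors in the field value and in the speed are limited by a small $\ve$, then the best expected covering radius of $N$ causally controlled robots lies between
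$$
cN^{-C\ve}\qquad\text{and}\qquad CN^{-c\ve}.
$$
The tolerance thus enters the \emph{exponent} of the coverage rate. For any causal law with vanishing errors, including that of \cite{MHOAS}, the network shrinks to at most two points. The upper bound is achieved by the law of \cite{MHOAS} with a randomly modulated set-point. The loss is due to unpredictability: with a long enough forecast of the field, the same robots achieve the radius $C(\ve N)^{-1}\ln N$. Our assumptions hold for strictly convex regions carried by weak and short random gusts, and for suitable arbitrarily small random ripples on any smooth closed boundary that is trackable with a margin.

The mechanism behind the collapse is synchronization by common noise. For \emph{uncontrolled} random circle maps and oscillators, it is classical \cite{Ant84,KN04,Mal17,TT04}. We use coordinates in which the distance between two trajectories is a martingale; this idea is taken from \cite{DKNP13}. The new matter is to bound how well arbitrary causal controls of arbitrarily many robots can resist synchronization, and to attain this bound.

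Sections~\ref{sec.setup} and \ref{sec.quant} introduce the problem and notations. Section~\ref{sec.main} states the results, and Section~\ref{sec.scen} illustrates them. Sections~\ref{sec.tech} and \ref{sec.proofs} contain the proofs.

\section{Problem Setup and the Control Algorithm}\label{sec.setup}
There are $N\ge2$ robots in the plane, described by
\begin{equation}\label{model}
\dot{\bldr}_i=v_i\blde(\theta_i),\qquad \dot\theta_i=u_i,\qquad |u_i|\le\ov u,\qquad \blde(\theta):=(\cos\theta,\sin\theta)^\top .
\end{equation}
The functions $u_i,v_i$ are measurable, and the nominal speed is $v>0$. The robots are points, and collisions are disregarded. The plane hosts a field $D(t,\bldr)$, and the boundary of interest is $\Gamma(t):=\{\bldr:D(t,\bldr)=d_0\}$. We put $d_i(t):=D[t,\bldr_i(t)]$. Robot $i$ is said to be \emph{$\ve$-accurate} on a time interval if on this interval
$$
|d_i(t)-d_0|\le\ve,\qquad |v_i(t)-v|\le\ve .
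$$
The quality of monitoring is measured by the \emph{covering radius}
$$
R(t):=\max_{\bldr\in\Gamma(t)}\ \min_{i}\|\bldr-\bldr_i(t)\| .
$$
On a steady trackable boundary, evenly spaced robots keep $R(t)$ of order $1/N$ with $\ve=0$.

Our lower bounds concern all causal controllers. The upper bound concerns the following law:
\begin{equation}\label{law}
v_i\equiv v,\qquad u_i=-\ov u\,\sgn\big\{\dot d_i-\dot d_i^{\,\ast}+\chi(d_i-d_i^\ast)\big\},\qquad d_i^\ast(t):=d_0+\ve\,\eta_i(t)\,\psi(mt).
\end{equation}
Here $\chi$ is an increasing linear function with saturation, $\chi(0)=0$,
$$
\psi(s):=\tfrac12(\cos2\pi s-\cos4\pi s),\qquad m:=\lfloor c_\ast/\sqrt\ve\rfloor,
$$
and $c_\ast\in(0,1]$ is a design parameter. Solutions are understood in Filippov's sense. The amplitude $\eta_i\in[0,1]$ is constant on every interval $[n,n+1)$, $n\in\bz$, and is zero for $t<0$. At each time $n=0,1,\dots$ the robot takes one of three actions with equal probabilities:
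\begin{itemize}
\item it keeps $\eta_i$ unchanged;
\item it sets $\eta_i:=0$;
\item it draws a new $\eta_i$ uniformly from $[0,1]$.
\end{itemize}
All these random choices are independent of one another and of the field. Since $\psi(0)=\psi'(0)=0$, the set-point $d_i^\ast$ has a Lipschitz derivative.

For $\eta_i\equiv0$, \eqref{law} is the law of \cite{MHOAS}. For $\eta_i>0$, the robot weaves around the boundary, which slows its progress. The robot uses only $d_i,\dot d_i$, and a clock. It does not know $N$ and does not sense the other robots.

\section{Quantities Characterizing Motion along the Boundary}\label{sec.quant}
The first four items below follow \cite{MHOAS}.
\begin{itemize}
\item $\spr{\cdot}{\cdot}$, $\nabla$, $D''$ --- the inner product, the spatial gradient, and the spatial Hessian;
\item $\rho:=\|\nabla D\|$ --- the density of isolines;
\item $\bldn:=\nabla D/\rho$ and $\bldt$ --- the unit normal and tangent to the isoline, with $\bldn$ to the left of $\bldt$;
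\item $\lambda:=-D'_t/\rho$ --- the front velocity, and $v_T:=\sqrt{v^2-\lambda^2}$;
\item $X(t,x,z)$ --- a chart near the boundary, $1$-periodic in $x$, such that $D[t,X(t,x,z)]=d_0+z$ and $X'_x$ points along $\bldt$;
\item $x(t)\in\br$ and $z(t)=d(t)-d_0$ --- the \emph{phase} and the error of a robot: $\bldr(t)=X[t,x(t),z(t)]$, with continuous $x(\cdot)$;
\item $\sigma:=\sgn\spr{\bldt}{\blde}$ --- the \emph{direction} of a robot.
\end{itemize}
For a robot with the constant speed $v$ and $\sigma\neq0$, differentiation gives
\begin{equation}\label{ddot}
\ddot d=v\rho\spr{\bldt}{\blde}(u-U),\qquad
U:=-\frac{D''_{tt}+2v\spr{\nabla D'_t}{\blde}+v^2\spr{D''\blde}{\blde}}{v\rho\spr{\bldt}{\blde}} .
\end{equation}
A robot that stays on $\Gamma(t)$ has the velocity $v\blde=\lambda\bldn\pm v_T\bldt$. We denote the corresponding values of $U$ by $U_\pm$. In the notations of \cite{MHOAS}, $U_\pm=2\omega\pm(\alpha/v_T+\varkappa v_T)$, where $\omega,\alpha,\varkappa$ are the angular velocity, front acceleration, and curvature of the isoline.

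In general, the normal velocity of robot $i$ is $\lambda+\dot z/\rho$. Projecting $\dot\bldr=X'_t+X'_x\dot x+X'_z\dot z$ on $\bldt$ therefore yields
\begin{equation}\label{Phi}
\dot x=\Phi_\sigma(t,x,z,\dot z,v_i):=\frac{\sigma\sqrt{v_i^2-(\lambda+\dot z/\rho)^2}-\spr{X'_t+X'_z\dot z}{\bldt}}{\|X'_x\|}.
\end{equation}
In particular, all robots that track the boundary exactly in the direction $\sigma$ obey one and the same equation
\begin{equation}\label{phase}
\dot x=a_\sigma(t,x):=\Phi_\sigma(t,x,0,0,v).
\end{equation}
Let $F^\sigma_{s,t}$ be its flow from time $s$ to time $t$. We call $f_n^\sigma:=F^\sigma_{n-1,n}$ the \emph{phase maps}. They are \emph{circle maps}, by which we mean increasing homeomorphisms $f$ of $\br$ with $f(x+1)=f(x)+1$.

\section{Assumptions and the Main Theoretical Results}\label{sec.main}
The field is random, whereas all constants in the assumptions are not.
\begin{assumption}\label{a.reg}
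For some $z_0>0$ and all $t\ge0$, the chart $X(t,\cdot,\cdot)$ is a diffeomorphism of $(\br/\bz)\times[-z_0,z_0]$ onto the zone $\{\bldr:|D(t,\bldr)-d_0|\le z_0\}$. The derivatives of $X$ of orders $1$ to $4$ are continuous and uniformly bounded, and $\det(X'_x,X'_z)$ is bounded from below by a positive constant.
\end{assumption}
The next assumption is the necessary condition for tracking from \cite[Proposition~4.1]{MHOAS}, taken with a margin.
\begin{assumption}\label{a.track}
There are $\Delta_\lambda,\Delta_u>0$ such that $|\lambda|\le v-\Delta_\lambda$ and $|U_\pm|\le\ov u-\Delta_u$ on $\Gamma(t)$ for all $t$.
\end{assumption}
It follows that for small $z,\dot z,v_i-v$, the functions $\Phi_\pm$ and their derivatives up to the third order are uniformly bounded. Hence the phase maps are bi-Lipschitz with a common constant $L$. Since $\|X'_x\|$ is bounded from below and $X''_{xx}$ is bounded, the diameter of $\Gamma(t)$ is at least some constant $\ell>0$.

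Let $\mathcal F_0\subset\mathcal F_1\subset\dots$ be $\sigma$-algebras such that the field and the chart up to time $n$ are $\mathcal F_n$-measurable. A control is \emph{causal} if the states and inputs of all robots up to time $n$ are $\mathcal F_n$-measurable, for every $n$. Random choices that are independent of the field may be included in $\mathcal F_0$. So a causal controller may be centralized and randomized, and it may know the past and present of the field at all points.

The unit of time is at our disposal. It should be long enough for the random motion of the boundary to make the phase of a robot unpredictable.
\begin{assumption}\label{a.rand}
For $n\ge1$, the pair $(f_n^+,f_n^-)$ is independent of $\mathcal F_{n-1}$. There is $K\ge1$ such that for all $n,x,\sigma$, the variable $f_n^\sigma(x)\bmod1$ has a density with values in $[1/K,K]$.
\end{assumption}
The last assumption says that chance can advance the robots on one part of the boundary while delaying those on the other part.
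\begin{assumption}\label{a.cross}
For all $n,\sigma$, two independent copies $f,\tilde f$ of $f_n^\sigma$ have the following property with probability at least $1/K$. The circle $\br/\bz$ splits into two arcs such that $f\ge\tilde f$ on the first, $f\le\tilde f$ on the second, and $|f-\tilde f|$ reaches $1/K$ on each of them.
\end{assumption}
No stationarity is assumed. From now on, $c,C,\ve_0$ denote positive constants that depend only on $v,\ov u$, and the constants in the assumptions. They may change from line to line, and they never depend on $N,\ve,t$, or the controller.

\begin{theorem}\label{th.main}
Let Assumptions~{\rm\ref{a.reg}--\ref{a.cross}} hold. There exist $c,C,c_\ast,\ve_0>0$ such that the following is true for all $N\ge2$, $\ve\in(0,\ve_0]$, and $t\ge C\ln N$.
\begin{enumerate}
\item[\rm(i)] Under any causal control, with probability at least $\frac12N^{-C\ve}$ some point of $\Gamma(t)$ is at a distance of at least $c$ from every robot that is $\ve$-accurate on $[t-C\ln N,t]$. In particular, if all robots are almost surely $\ve$-accurate on this interval, then
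$$\E R(t)\ge cN^{-C\ve}.$$
\item[\rm(ii)] Let the robots start on $\Gamma(0)$ at arbitrary given phases, with the velocities $\lambda\bldn+v_T\bldt$. Then the law \eqref{law} keeps them $\ve$-accurate at all times, and
$$\E R(t)\le CN^{-c\ve}.$$
\end{enumerate}
\end{theorem}
In (ii), all robots may start at the same point. Solving the two inequalities for $N$ gives the size of the network.
\begin{corollary}\label{cor.size}
Under the same assumptions, let $N(\ve,R_0)$ be the least number of robots that can be causally controlled, from a suitable initial state, so that they are always $\ve$-accurate and $\limsup_{t\to\infty}\E R(t)\le R_0$. For all small enough $\ve$ and $R_0$,
$$
\frac c\ve\ln\frac1{R_0}\le\ln N(\ve,R_0)\le\frac C\ve\ln\frac1{R_0}.
$$
\end{corollary}
The next theorem describes what happens to smaller networks.
\begin{theorem}\label{th.coll}
Let Assumptions~{\rm\ref{a.reg}--\ref{a.cross}} hold, the control be causal, $\ve\in(0,\ve_0]$, and $t\ge C\ln(N/\ve)$. Then at time $t$, all robots that are $\ve$-accurate on $[t-C\ln(N/\ve),t]$ lie in two discs whose common radius has expectation at most $C\ve\ln(N/\ve)$.

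In particular, let $d_i(t)\to d_0$ and $v_i(t)\to v$ almost surely for all $i$. Then the least radius of two discs that contain the whole network tends to zero in probability as $t\to\infty$.
\end{theorem}
Assumption~\ref{a.cross} cannot simply be dropped. For a pulsating circle with a fixed center, the phase maps are rotations, and even spacing persists. For identically distributed phase maps, persistent spacing is the only exception.
\begin{theorem}\label{th.alt}
Let Assumptions~{\rm\ref{a.reg}--\ref{a.rand}} hold, and let the laws of $f_n^+$ and $f_n^-$ not depend on $n$. Then exactly one of the following is true, with constants that may depend on these laws.
\begin{enumerate}
\item[\rm(a)] For every $N$, the robots can be placed so that exact tracking at the speed $v$ gives $R(t)\le C/N$ for all $t$ almost surely.
\item[\rm(b)] Both conclusions of Theorem~{\rm\ref{th.main}} hold.
\end{enumerate}
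\end{theorem}
Finally, causality is essential for the lower bound.
\begin{proposition}\label{pr.fore}
Let Assumptions~{\rm\ref{a.reg}--\ref{a.rand}} hold, $\ve\in(0,\ve_0]$, and let the robots start as in Theorem~{\rm\ref{th.main}(ii)}. If the field is known $k=\lceil C\ve^{-1}\ln N\rceil$ units of time ahead, then the robots can be kept $\ve$-accurate with $\E R(t)\le C'(\ve N)^{-1}\ln N$ for all $t\ge k$, where $C'$ is another constant.
\end{proposition}
\begin{remark}\rm
The results concern small $\ve$ for a fixed field, and the weaker the random motion, the smaller $\ve_0$ may be. They do not exclude even spacing by robots with a large enough range of speeds. We do not determine the exact constant in the exponent.
\end{remark}

\section{Some Particular Scenarios}\label{sec.scen}
\subsection{A steady boundary disturbed by small gusts}
Let $D_0$ be an infinitely smooth steady field that satisfies Assumption~\ref{a.reg}. Its boundary $\Gamma_0$ has length $\ell_0$ and arclength parametrization $\gamma(s)$. We assume that $v|\varkappa|<\ov u$ on $\Gamma_0$ and take $x=s/\ell_0$ as the phase.

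Time is divided into \emph{gusts} of duration $\tau$. The $j$th gust has the parameter $\mu\xi_j$, where $\mu>0$ and the vectors $\xi_j$ are independent and uniform in the unit ball of $\br^p$. Up to a constant translation, the chart during a gust is a fixed smooth function of $x,z$, the time elapsed in the gust, and its parameter. It equals the steady chart if the parameter is zero, and successive gusts join smoothly. Let $\mathsf f^\pm_\xi$ be the flow of \eqref{phase} over a gust with the parameter $\xi$. Then $\mathsf f_0^\pm$ are rotations. We put
$$
w_\pm(x):=\frac{\partial\mathsf f_\xi^\pm(x)}{\partial\xi}\Big|_{\xi=0}\in\br^p .
$$
\begin{proposition}\label{pr.gust}
Suppose that for both signs, $w_\pm$ never vanishes, and for some unit vector $\xi_\pm$ the function $\spr{\xi_\pm}{w_\pm(\cdot)}$ has exactly two zeros on $\br/\bz$, both simple. Then for every small enough $\mu$, Assumptions~{\rm\ref{a.reg}--\ref{a.cross}} hold if the unit of time consists of sufficiently many gusts.
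\end{proposition}
\begin{proof}
Assumptions~\ref{a.reg} and \ref{a.track} hold by continuity. The required independence holds for the $\sigma$-algebras generated by the gust parameters. We drop the sign.

For small $\mu$, the function $\xi\mapsto\mu^{-1}[\mathsf f_{\mu\xi}(x)-\mathsf f_0(x)]$ is $C^1$-close on the unit ball to $\spr{w(x)}{\xi}$, uniformly in $x$. Its derivative along the chords parallel to $w(x)$ lies between $\|w(x)\|/2$ and $2\|w(x)\|$. On each such chord that passes within $1/2$ of the origin, it takes all values between $\pm\|w(x)\|/2$. By Fubini's theorem, $\mathsf f_{\mu\xi}(x)-\mathsf f_0(x)$ has a density that is bounded from above, and is bounded away from zero on an interval around $0$. The bounds and the interval do not depend on $x$.

The upper bound persists under composition. Since $\mathsf f_0$ is a rotation, the density after $k$ gusts dominates a positive multiple of a shifted $k$-fold convolution of the indicator of that interval. For large $k$, this convolution taken modulo $1$ is bounded away from zero. So Assumption~\ref{a.rand} holds.

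Now take two series of $k$ gusts in which all $\xi_j$ vanish, except that $\xi_k=\xi_\pm/2$ in the first series. The difference of their phase maps equals $\frac\mu2\spr{\xi_\pm}{w_\pm(x+\mathrm{const})}+O(\mu^2)$ in $C^1$. So it has exactly two zeros, both simple. This property is open in the $2k$ parameters, and so it holds with positive probability. After increasing $K$, we get Assumption~\ref{a.cross}.
\end{proof}
In the next two subsections, $\zeta$ is a smooth function with unit integral that is positive on $(0,1)$ and zero elsewhere. Time $t$ is counted from the beginning of a gust.

\subsection{A convex spill in a gusty current, and escorting a wandering target}
Let $D(t,\bldr)=D_0[\bldr-\bldr^0(t)]$, where $\dot\bldr^0=\xi\,\zeta(t/\tau)$ during a gust with the parameter $\xi\in\br^2$. For the translated chart, \eqref{phase} reads
$$
\ell_0\dot x=\pm\sqrt{v^2-\spr{\dot\bldr^0}{\bldn}^2}-\spr{\dot\bldr^0}{\bldt},
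\qquad\text{whence}\qquad
w_\pm(x)=-\frac\tau{\ell_0}\int_0^1\zeta(s)\,\gamma'(\ell_0x\pm v\tau s)\,ds .
$$
Let $\varkappa>0$ on $\Gamma_0$. Then $\gamma'$ makes one turn with a non-vanishing angular rate, so it has the two properties required of $w_\pm$ in Proposition~\ref{pr.gust}. These properties are $C^1$-open. Hence the proposition applies for all small enough $\tau$.

If $\Gamma_0$ is a circle, $w_\pm$ is a rotated multiple of $\gamma'$, and the multiplier is non-zero whenever $v\tau\le\ell_0/2$. This covers random versions of both applications in \cite[Section~5]{MHOAS}: escorting a target at a given range, and tracking an advected Gaussian spill.

\subsection{Ripples on a boundary of arbitrary shape}
Let $\Gamma_0$ be arbitrary, and let a gust displace it to $\gamma(s)+\phi(t,s)\bldn(s)$. A fixed cut-off extends this displacement to a deformation of the plane, which carries the field. On the displaced curve,
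$$(1-\varkappa\phi)^2\dot s^2+(\phi'_t+\phi'_s\dot s)^2=v^2,$$
so $\dot s=\pm v(1+\varkappa\phi)$ up to second-order terms. Take $\tau:=\ell_0/v$. Then $I_\pm(s):=\int_0^\tau\zeta(t/\tau)\varkappa^2(s\pm vt)\,dt>0$. Let $\phi$ be the linear combination, with the coefficients $\xi\in\br^4$, of the four ripples
$$
\zeta(t/\tau)\,\varkappa(s)\,\frac{\cos[2\pi(s\mp vt)/\ell_0]}{I_\pm(s\mp vt)},\qquad
\zeta(t/\tau)\,\varkappa(s)\,\frac{\sin[2\pi(s\mp vt)/\ell_0]}{I_\pm(s\mp vt)} .
$$
Integration along $s=\ell_0x\pm vt$ shows that two components of $w_\pm$ equal $\pm\frac v{\ell_0}\cos2\pi x$ and $\pm\frac v{\ell_0}\sin2\pi x$. So Proposition~\ref{pr.gust} applies. Thus for every such $\Gamma_0$, the coverage rate $1/N$ is destroyed by suitable arbitrarily small random ripples.

\section{Technical Facts Underlying the Proofs}\label{sec.tech}
In this section, Assumptions~\ref{a.reg}--\ref{a.rand} hold and $\ve$ is small. All $O(\cdot)$ terms are uniform.

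\subsection{Control authority over the phase}
An $\ve$-accurate robot may have a heading error of order $\sqrt\ve$. Nevertheless, its influence on the phase is only of order $\ve$.
\begin{lemma}\label{l.tube}
Let a robot be $\ve$-accurate on an interval of length at least $1$. Then its direction $\sigma$ is constant there, and
$|x(t)-F^\sigma_{s,t}[x(s)]|\le C\ve$ for all $s,t$ in this interval with $0\le t-s\le2$.
\end{lemma}
\begin{proof}
The function $b(t):=D'_t+v\spr{\nabla D}{\blde}=\rho(v\spr{\bldn}{\blde}-\lambda)$ is uniformly Lipschitz along the trajectory, and $\dot z=b+O(\ve)$. We integrate this over a subinterval of length $\sqrt\ve$ that contains $t$. Since $|z|\le\ve$, we get $|b(t)|\sqrt\ve\le C\ve$. So $b$ and $\dot z$ are $O(\sqrt\ve)$. By Assumption~\ref{a.track}, $|\spr{\bldn}{\blde}|\le1-c$, and hence $\sigma$ is constant.

Put $\beta(t,x):=\partial_{\dot z}\Phi_\sigma(t,x,0,0,v)$. Taylor's formula in \eqref{Phi} gives $\dot x=a_\sigma(t,x)+\beta\dot z+O(\ve)$. The corrected phase $\hat x:=x-\beta(t,x)z$ therefore satisfies $\hat x=x+O(\ve)$ and $\dot{\hat x}=a_\sigma(t,\hat x)+O(\ve)$. Gronwall's inequality completes the proof.
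\end{proof}
Weaving delivers an influence of this order on any boundary.
\begin{lemma}\label{l.weave}
Fix a small enough $c_\ast$. Let a robot start as in Theorem~{\rm\ref{th.main}(ii)} and obey \eqref{law}, with any sequence of amplitudes from $[0,1]$. Then $d\equiv d^\ast$ and $\sigma=+$. If the amplitude on $[n-1,n)$ is $\eta$, then $x(n)=f_n^{[\eta]}[x(n-1)]$. Here $f_n^{[\eta]}$ is a circle map determined by the field, $f_n^{[\eta]}(x)$ is uniformly Lipschitz in $(x,\eta)$, and
\begin{equation}\label{delay}
f_n^{[0]}=f_n^+,\qquad f_n^{[1]}\le f_n^+-c\ve .
\end{equation}
\end{lemma}
\begin{proof}
Put $\tilde d:=d-d^\ast$ and $S:=\dot{\tilde d}+\chi(\tilde d)$. Suppose that $\tilde d=\dot{\tilde d}=0$ on $[0,t_1]$; this is true for $t_1=0$. On this interval, $z=O(\ve)$ and $\dot z=O(\sqrt\ve)$. By Assumption~\ref{a.track} and continuity, $v\rho\spr{\bldt}{\blde}\ge c$ and $|U|\le\ov u-\Delta_u/2$ on a slightly longer interval, where $c$ does not depend on $c_\ast$. By \eqref{ddot},
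$$
\dot S=v\rho\spr{\bldt}{\blde}(u-U)-\ddot d^{\,\ast}+\tfrac d{dt}\chi(\tilde d),\qquad|\ddot d^{\,\ast}|\le10\pi^2c_\ast^2 .
$$
The last term of $\dot S$ tends to zero as $t\to t_1$. So if $10\pi^2c_\ast^2\le c\Delta_u/4$, we have $S\dot S\le0$ almost everywhere for some time after $t_1$. During this time $S=0$, and hence $\tilde d=0$. It follows that $d\equiv d^\ast$ for all $t$.

Thus the phase obeys \eqref{Phi} with $\sigma=+$ and $z=\ve\eta\psi(mt)$. This proves everything except the inequality in \eqref{delay}. To prove it, let $\eta=1$, and expand \eqref{Phi} one order further than in Lemma~\ref{l.tube}. With $a:=a_+$, this gives
$$
\dot{\hat x}=a(t,\hat x)+b_1(t,\hat x)z-b_2(t,\hat x)\dot z^2+O(\ve^{3/2}),
$$
where
$$
b_1:=\partial_z\Phi_++a'_x\beta-\beta'_t-\beta'_xa,\qquad
b_2:=-\tfrac12\partial^2_{\dot z}\Phi_+=\frac{v^2}{2\rho^2\|X'_x\|v_T^3}\ge c
$$
are evaluated at $z=\dot z=0$ and are uniformly Lipschitz. At integer times, $\hat x=x$. Let $x^0(t)$ solve \eqref{phase} with $x^0(n-1)=x(n-1)$. Since $\hat x-x^0=O(\ve)$, variation of constants yields
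$$
x(n)-x^0(n)=\int_{n-1}^n\Lambda(t)\big[b_1(t,x^0)z-b_2(t,x^0)\dot z^2\big]dt+O(\ve^{3/2}),\qquad \Lambda(t):=e^{\int_t^na'_x[s,x^0(s)]ds}.
$$
The function $\Lambda b_1$ is uniformly Lipschitz in $t$, and $z$ has zero mean over each period $1/m$. So the term with $b_1$ contributes $O(\ve/m)=O(\ve^{3/2})$. Finally, $\Lambda b_2\ge c$ and $\int_{n-1}^n\dot z^2dt=\frac52\pi^2\ve^2m^2\ge c\ve$.
\end{proof}

\subsection{Martingale coordinates}
We fix a direction and omit it from the notation.
\begin{lemma}\label{l.mart}
For any integer $M\ge1$, there are non-random circle maps $h_0,\dots,h_M$, bi-Lipschitz with the constant $KL$, such that the maps $g_n:=h_n\circ f_n\circ h_{n-1}^{-1}$ satisfy $\E g_n(y)=y$ for all $y$.
\end{lemma}
\begin{proof}
Put $h_M:=\mathrm{id}$ and $h_{n-1}(x):=\E h_n[f_n(x)]$. Only the Lipschitz bounds need a proof. For any circle map $h$ and $s>0$, the function $h(\cdot+s)-h(\cdot)$ is positive and $1$-periodic, and its integral over a period equals $s$. By Assumption~\ref{a.rand},
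$$
s/K\le\E\big\{h[f_n(x)+s]-h[f_n(x)]\big\}\le Ks .
$$
Since $f_n(x)+s/L\le f_n(x+s)\le f_n(x)+Ls$, we obtain
\begin{equation}\label{bilip}
s/(KL)\le\E h[f_n(x+s)]-\E h[f_n(x)]\le KLs .
\end{equation}
This is the required estimate.
\end{proof}
The maps $g_n$ are uniformly bi-Lipschitz, and $g_n(y)\bmod1$ has a density of at least $1/(K^2L)$. No constant below depends on $M$.
\begin{lemma}\label{l.var}
Let Assumption~{\rm\ref{a.cross}} also hold. There are constants $L_1\ge1$ and $\vartheta\in(0,1)$ such that for $G:=g_{n+2}\circ g_{n+1}$, $y\in\br$, and $w\in[0,1/2]$, the length $W:=G(y+w)-G(y)$ satisfies
\begin{equation}\label{var}
\E W=w,\qquad W\le L_1w,\qquad\Var W\ge cw^2,\qquad\E\sqrt W\le\vartheta\sqrt w .
\end{equation}
\end{lemma}
\begin{proof}
The first two relations follow from Lemma~\ref{l.mart} and hold for all $w\ge0$. Put $p:=g_{n+2}-\mathrm{id}$ and $V(y,w):=\E[p(y+w)-p(y)]^2$. We first show that
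\begin{equation}\label{intV}
\int_0^1V(y,w)\,dy\ge cw^2 .
\end{equation}
Let $q$ be the difference of two independent copies of $g_{n+2}$. Since $\E p\equiv0$, we have $2V(y,w)=\E[q(y+w)-q(y)]^2$. On the event from Assumption~\ref{a.cross}, $q\ge0$ on an arc, $q\le0$ on the complementary arc, and $|q|$ reaches $1/(K^2L)$ on each of them. One of these arcs has length at most $1/2$; let $y_0$ be its center. Let $q_\ast$ be that of the functions $\max\{\pm q,0\}$ which vanishes outside this arc.

The function $q_\ast$ is uniformly Lipschitz, so $q_\ast\ge c$ on a subarc of length at least $c$. Also $\cos2\pi(y-y_0)\ge0$ on its support. So its first Fourier coefficient satisfies
$$|\hat q_\ast(1)|\ge\int_0^1 q_\ast(y)\cos2\pi(y-y_0)\,dy\ge c.$$
By Bessel's inequality,
$$
\int_0^1[q(y+w)-q(y)]^2dy\ge\int_0^1[q_\ast(y+w)-q_\ast(y)]^2dy\ge4|\hat q_\ast(1)|^2\sin^2\pi w\ge cw^2 .
$$
The event has probability at least $1/K$, so \eqref{intV} follows.

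Now put $y_1:=g_{n+1}(y)$ and $w_1:=g_{n+1}(y+w)-y_1$. Then $\Var W=\E(w_1-w)^2+\E V(y_1,w_1)$. Since $p$ is uniformly Lipschitz, $V(y_1,w)\le2V(y_1,w_1)+C(w_1-w)^2$. Hence $\E V(y_1,w)\le C\Var W$. The lower bound on the density of $y_1$ and \eqref{intV} give the third relation in \eqref{var}.

For the last relation, let $w>0$ and $s:=W/w\in[0,L_1]$. It suffices to take expectations in
$$
\sqrt s=\frac{1+s}2-\frac{(\sqrt s-1)^2}2\le\frac{1+s}2-\frac{(s-1)^2}{2(1+\sqrt{L_1})^2}.\qedhere
$$
\end{proof}

\subsection{Two arcs that absorb the network}
Let Assumption~\ref{a.cross} hold, and let the control be causal. Fix $t$ and an integer $J\ge1$ such that $n_0:=\lfloor t\rfloor-2J\ge0$. Put $n_j:=n_0+2j$ and $\mathcal G_j:=\mathcal F_{n_j}$. For each direction, apply Lemma~\ref{l.mart} with $M=\lfloor t\rfloor$, and put $G_j:=g_{n_j}\circ g_{n_j-1}$. This map is $\mathcal G_j$-measurable and independent of $\mathcal G_{j-1}$. By Lemma~\ref{l.tube}, there is $\delta=C\ve$ such that the coordinates $y_j=h_{n_j}[x(n_j)]$ of an $\ve$-accurate robot with this direction satisfy
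\begin{equation}\label{pseudo}
|y_j-G_j(y_{j-1})|\le\delta .
\end{equation}
We define an interval $[l_j,r_j]$, which does not depend on the control, by
$$
l_0=r_0:=0,\qquad l_j:=G_j(l_{j-1})-\delta,\qquad r_j:=G_j(r_{j-1})+\delta .
$$
Its lengths for the two directions are denoted by $W_j^+$ and $W_j^-$.
\begin{lemma}\label{l.abs}
We have $\E W_J^\pm=2\delta J$. There is a random variable $Q\in[0,1/2]$ with $\E\sqrt Q\le2N\vartheta^J$ and the following property. At time $t$, all robots that are $\ve$-accurate on $[n_0,t]$ lie in two discs of radius $C_0(W_J^++W_J^-+Q+\ve)$, where $C_0$ is a constant.
\end{lemma}
\begin{proof}
The first claim holds because $\E G_j(y)=y$.

Fix a robot and a direction. Put $y_0:=h_{n_0}[x(n_0)]$ if the robot is in the zone of Assumption~\ref{a.reg} at time $n_0$, and $y_0:=0$ otherwise. For $j\ge1$, put $y_j:=h_{n_j}[x(n_j)]$ if the robot is $\ve$-accurate on $[n_0,n_j]$ with this direction, and $y_j:=G_j(y_{j-1})$ otherwise. Then \eqref{pseudo} always holds. By causality, $y_j$ is $\mathcal G_j$-measurable.

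Let $A_j:=[l_j,r_j]+\bz$ and $Q_j:=\dist(y_j,A_j)\le1/2$. The set $A_j$ is the closed $\delta$-neighborhood of $G_j(A_{j-1})$. So \eqref{pseudo} implies
$$
Q_j\le\dist\big[G_j(y_{j-1}),G_j(A_{j-1})\big].
$$
The right-hand side does not exceed the length of the $G_j$-image of the segment that joins $y_{j-1}$ to a nearest point of $A_{j-1}$. This segment has length $Q_{j-1}$ and is independent of $G_j$. By \eqref{var}, $\E[\sqrt{Q_j}\mid\mathcal G_{j-1}]\le\vartheta\sqrt{Q_{j-1}}$. Hence $\E\sqrt{Q_J}\le\vartheta^J$.

Let $Q$ be the maximum of $Q_J$ over the $2N$ choices of a robot and a direction. Then $\E\sqrt Q\le2N\vartheta^J$. At time $n_J$, the phase of an accurate robot with direction $\sigma$ is within $KL(W_J^\sigma+Q)$ of $h_{n_J}^{-1}(l_J)+\bz$. Applying Lemma~\ref{l.tube} from $n_J$ to $t$, and the Lipschitz bound for $X$, gives one disc for each direction.
\end{proof}

\subsection{Losing a lap by weaving}
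For integers $n_0\ge0$ and $k\ge1$, put $\Psi(x,\eta):=f^{[\eta]}_{n_0+k}\circ\dots\circ f^{[\eta]}_{n_0+1}(x)$. By Lemma~\ref{l.weave}, $\Psi$ is Lipschitz in $\eta$ with the constant $L_2^k$, for some constant $L_2\ge1$.
\begin{lemma}\label{l.lap}
With probability at least $1-2e^{-c\ve k}$, the field is such that $\Psi(x,0)-\Psi(x,1)\ge1$ for all $x$. In this case, $\Psi(x,\cdot)\bmod1$ maps $[0,1]$ onto the circle for every $x$.
\end{lemma}
\begin{proof}
Apply Lemma~\ref{l.mart} with $\sigma=+$ and $M:=n_0+k$. By \eqref{delay}, $h_n\circ f_n^{[1]}\le g_n\circ h_{n-1}-\delta'$ with $\delta'=c\ve\le1$. Starting from $y_{n_0}=y'_{n_0}:=h_{n_0}(0)$, define
$$
y_n:=g_n(y_{n-1}),\qquad y'_n:=g_n(y'_{n-1})-\delta',\qquad H_n:=y_n-y'_n\ge0 .
$$
Then $h_M[\Psi(0,0)]=y_M$ and, by monotonicity, $h_M[\Psi(0,1)]\le y'_M$.

The sequence $H_n-\delta'n$ is a martingale. Since $g_n$ is a circle map, $H_{n-1}<2$ implies $H_n<3$, and $H_{n-1}\ge2$ implies $H_n\ge2$. Let $n_\ast$ be the first $n\le M$ with $H_n\ge2$, and $n_\ast:=\infty$ if there is none. By optional stopping,
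$$
\delta'\,\E[\min\{n_\ast,M\}-n\mid\mathcal F_n]\le3\qquad\text{on }\{n_\ast>n\}.
$$
Put $k_0:=\lceil6/\delta'\rceil$. If $n+k_0\le M$, Markov's inequality gives $\Prob(n_\ast>n+k_0)\le\frac12\Prob(n_\ast>n)$. So $\Prob(n_\ast>M)\le2^{-\lfloor k/k_0\rfloor}\le2e^{-c\ve k}$.

If $n_\ast\le M$, then $H_M\ge2$, and so $\Psi(0,0)-\Psi(0,1)\ge2$. For $x\in[0,1]$, we have $\Psi(x,0)\ge\Psi(0,0)$ and $\Psi(x,1)\le\Psi(0,1)+1$. Together with periodicity, this proves the first claim. The second follows by continuity in $\eta$.
\end{proof}

\section{Proofs of the Main Results}\label{sec.proofs}
\begin{proof}[Proof of Theorem~\ref{th.main}(i)]
We first estimate the probability that both absorbing arcs are short. Fix a constant $\nu>0$ with $L_1\nu\le1/2$ and $4C_0\nu\le\ell/16$. Let $\varphi(w):=w-w^2/2$ for $w\in[0,1]$ and $\varphi(w):=1/2$ for $w>1$. Put
$$
Z_j:=\varphi(W_j^+)+\varphi(W_j^-),\qquad Y_j:=\max\{\nu/2-Z_j,\,0\}.
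$$
Suppose that $Y_j>0$. Then $W_j^\pm<\nu$, so the images of the two intervals under $G_{j+1}$ have lengths at most $1/2$. The function $\varphi$ is $1$-Lipschitz. Hence \eqref{var} gives
$$
\E[\varphi(W_{j+1}^\pm)\mid\mathcal G_j]\le\varphi(W_j^\pm)-c(W_j^\pm)^2+2\delta,
\qquad\text{and so}\qquad
\E[Y_{j+1}\mid\mathcal G_j]\ge Y_j+cZ_j^2-4\delta .
$$
If $Z_j\ge\nu/4$, then $cZ_j^2\ge4\delta$ for small $\ve$. Otherwise $Y_j>\nu/4$, and so $4\delta\le16\delta Y_j/\nu$. In both cases,
$$
\E[Y_{j+1}\mid\mathcal G_j]\ge(1-16\delta/\nu)Y_j .
$$
This is also true if $Y_j=0$. Since $Y_J\le Y_0=\nu/2$, there is a constant $C_1$ such that
\begin{equation}\label{surv}
\Prob(W_J^+<\nu,\ W_J^-<\nu)\ge\Prob(Y_J>0)\ge(1-16\delta/\nu)^J\ge e^{-C_1\ve J}.
\end{equation}

Let $\ve_0\le\nu$ be so small that $e^{-C_1\ve_0}\ge\sqrt\vartheta$. Let $J$ be the least integer with $2N\vartheta^{J/2}\le\sqrt\nu/2$, so that $2J+1\le C\ln N$. By Lemma~\ref{l.abs},
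$$
\Prob(Q>\nu)\le2N\vartheta^J/\sqrt\nu\le\tfrac12\vartheta^{J/2}\le\tfrac12e^{-C_1\ve J}.
$$
Subtract this from \eqref{surv}. With probability at least $\frac12e^{-C_1\ve J}\ge\frac12N^{-C\ve}$, all accurate robots then lie in two discs of radius $4C_0\nu\le\ell/16$. The concentric discs of radius $\ell/8$ cannot cover $\Gamma(t)$, which is connected and has diameter at least $\ell$. So some point of $\Gamma(t)$ is at least $\ell/16$ away from all these robots.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.main}(ii)]
The robots are $\ve$-accurate by Lemma~\ref{l.weave}, and so $R(t)\le C$ always. Put
$$
k:=\Big\lfloor\frac{\ln N}{4\ln(3L_2)}\Big\rfloor,\qquad n:=\lfloor t\rfloor,\qquad n_0:=n-k,\qquad P:=\lceil N^{1/4}\rceil .
$$
If $k=0$, then $N$ is bounded by a constant and the claim is trivial. Otherwise, divide the circle of phases into $P$ equal arcs. Condition on a field for which the event of Lemma~\ref{l.lap} occurs. Given the field, the robots move independently.

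Say that a robot \emph{serves} an arc if its phase at time $n$ lies in this arc and its amplitude on $[n,n+1)$ is zero. With probability $3^{-k-1}$, a robot draws a new amplitude $\eta$ at time $n_0$, keeps it at times $n_0+1,\dots,n-1$, and sets it to zero at time $n$. These actions and $\eta$ are independent of $x(n_0)$, and they result in $x(n)=\Psi[x(n_0),\eta]$.

By Lemma~\ref{l.lap}, some $\eta^\ast\in[0,1]$ leads to the midpoint of a given arc. Every $\eta\in[0,1]$ with $|\eta-\eta^\ast|\le L_2^{-k}/(2P)$ then leads into this arc. So each robot serves the arc with probability at least
$$
3^{-k-1}\frac{L_2^{-k}}{2P}\ge\frac1{12\sqrt N}.
$$
Hence the probability that some arc is not served is at most $Pe^{-\sqrt N/12}$.

During $[n,n+1)$, the serving robots stay exactly on the boundary and obey \eqref{phase}. So $R(t)\le C/P$ if all arcs are served. Altogether,
$$
\E R(t)\le C\big(P^{-1}+Pe^{-\sqrt N/12}+e^{-c\ve k}\big)\le CN^{-c\ve}.
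$$
Assumption~\ref{a.cross} has not been used.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.coll}]
Apply Lemma~\ref{l.abs} with the least $J$ such that $N\vartheta^J\le\ve$. Since $Q\le\sqrt Q$, the expected radius is at most $C_0(4\delta J+3\ve)\le C\ve\ln(N/\ve)$.

For the second claim, fix $\ve$. The probability that all robots are $\ve$-accurate on $[t-C\ln(N/\ve),t]$ tends to $1$ as $t\to\infty$. So for any $s>0$, the upper limit of the probability that the least radius exceeds $s$ is at most $Cs^{-1}\ve\ln(N/\ve)$. It remains to let $\ve\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th.alt}]
The two cases exclude each other, since $N^{1-C\ve}\to\infty$ as $N\to\infty$ for small $\ve$.

Fix a direction. The circle maps $h$ with $h(0)=0$ that are bi-Lipschitz with the constant $KL$ form a convex set, compact in the uniform metric. By \eqref{bilip}, the continuous operator $h\mapsto\E h[f_1(\cdot)]-\E h[f_1(0)]$ maps this set into itself. By Schauder's theorem, the set contains an $h$ with $\E h[f_1(x)]\equiv h(x)+b$ for some $b\in\br$. So we may take $h_n:=h-nb$ in Lemma~\ref{l.mart}. Up to shifts of the argument, the periodic functions $p_n:=g_n-\mathrm{id}$ are then identically distributed. Hence the mean squares $s_j:=\E|\hat p_n(j)|^2$ of their Fourier coefficients do not depend on $n$.

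Suppose that for some direction, $s_j=0$ for all $j\ne0$. Then all $g_n$ are translations almost surely. Place the robots at the phases $h^{-1}(i/N)$. Let them track the boundary exactly in this direction, which is feasible by Assumption~\ref{a.track}. At integer times, their $h$-coordinates remain evenly spaced. So (a) holds.

Otherwise, for each direction let $k=k_\pm$ be the greatest common divisor of all $j\ne0$ with $s_j>0$. The maps $g_n$ almost surely commute with the shift by $1/k$. Write $k=\sum_im_ij_i$, a finite sum with integers $m_i$ and $s_{j_i}>0$. For $w\in[0,1/(2k)]$, we have $kw=\dist(kw,\bz)\le\sum_i|m_i|\dist(j_iw,\bz)$. So by Parseval's identity,
$$
\int_0^1V(y,w)\,dy=4\sum_js_j\sin^2\pi jw\ge cw^2 .
$$
This is \eqref{intV}, whose proof was the only place where Assumption~\ref{a.cross} was used. Thus Lemma~\ref{l.var} holds for $w\le1/(2k)$. Lemma~\ref{l.abs} then holds with $A_j:=[l_j,r_j]+k^{-1}\bz$ and with $k_++k_-$ discs. The proof of Theorem~\ref{th.main}(i) goes through if we also require $\nu\le1/(2k_\pm)$ and replace $\ell$ by $\ell/(k_++k_-)$ in the radii of the discs. Part (ii) needs no change. So (b) holds.
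\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr.fore}]
Choose $C$ in the definition of $k$ so that the event of Lemma~\ref{l.lap} fails with probability at most $2/N$. We use \eqref{law} with planned amplitudes, so that the robots are $\ve$-accurate and $R(t)$ is bounded. If $N\le k$, the claim is trivial.

Otherwise, form $k+1$ groups of $N':=\lfloor N/(k+1)\rfloor$ robots. Group $j$ is responsible for the intervals $[n,n+1)$ with $n\ge k$ and $n\equiv j\pmod{k+1}$, on which it uses $\eta=0$. During $[n-k,n)$, its $i$th robot uses the least constant amplitude that brings it to the phase $i/N'\bmod1$ at time $n$. Such an amplitude exists on the event of Lemma~\ref{l.lap}; if there is none, the robot uses $\eta=0$. Hence $\E R(t)\le C(1/N'+1/N)\le C'(\ve N)^{-1}\ln N$.
\end{proof}

\end{document}
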